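# How Rarely Can a Computing Power-Aware Scheduler Aggregate? Optimal Equilibria for FedCompass

Claude

*Autonomous unpublished manuscript*

## Abstract

The `FedCompass` scheduler reduces staleness in federated learning by choosing each client's number of local steps from a range $[Q_{\min},Q_{\max}]$, so that several clients arrive together and share one global update. How infrequent can any such choice make the global updates? We answer this for equilibria, in which every client keeps a fixed round length. Let $\rho=Q_{\max}/Q_{\min}$. For $\rho>\sqrt2$ we determine the optimal worst-case update rate exactly. It is an infinite staircase with values $1,\frac43,\frac{11}7,\frac{28}{17},\dots$. For $\rho=1+\epsilon$ with $\epsilon\to0$, the tiers of `FedCompass` need rate $1+1/\epsilon$, whereas the optimum is
$$\frac{\exp\big(2\sqrt{\log\log(1/\epsilon)}\big)}{\epsilon\log(1/\epsilon)}$$
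up to a power of $\log\log(1/\epsilon)$. For $m$ clients with random speeds, scheduling first improves on fully asynchronous aggregation at $\epsilon=m^{-1}\exp\big(-(\frac12+o(1))(\log\log m)^2\big)$. At that point almost no client has a tier partner.

## 1 Introduction

In federated learning (FL), $m$ clients train a shared model by running local steps and reporting to a server (McMahan et al., 2017). When their speeds differ, a synchronous server waits for the slowest client. An asynchronous server such as `FedAsync` (Xie et al., 2019) instead updates the model at every report. The reports then become stale, where staleness is the number of global updates made while the client was training.

`FedCompass` (Z. Li et al., 2024) avoids the waiting and reduces the staleness by varying the local step counts within $[Q_{\min},Q_{\max}]$. Its Appendix B describes an equilibrium in which clients of similar speed form tiers, and each tier has one round length. Its ablation study narrows the range until $Q_{\min}=Q_{\max}$, where the method becomes `FedAsync`. The range is therefore the resource that the scheduler spends, but the best use of a given range was left undetermined.

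In this paper, we find that best use. Clients with different round lengths can also share updates, provided the lengths have rational ratios. The problem is to determine how many such coincidences can be arranged at once. The contributions are as follows:

- The exact optimal worst-case update rate for every $\rho>\sqrt2$, attained with at most two base periods.
- Matching upper and lower bounds as $\rho\to1$, up to a power of $\log\log(1/\epsilon)$, for both update rate and mean staleness.
- A sharp threshold for random speeds, below which every equilibrium updates asymptotically as often as `FedAsync`.

## 2 Related Work

**Aggregation Frequency in Federated Learning.** `FedBuff` (Nguyen et al., 2022) buffers reports, and `FedAT` (Chai et al., 2021) uses tiers. Hu et al. (2023) and `FedQueue` (Y. Li et al., 2026) aggregate on a fixed timer. Alahyane et al. (2025) trade staleness against update frequency by routing tasks in a queueing network. We know of no earlier bound over all step assignments from a given range.

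**Period Assignment.** Rounding periods to powers of two is classical (Roundy, 1985), as is choosing periods that divide one another (Mohaqeqi et al., 2016). The case $\rho\ge2$ of Theorem 1 is this old idea. The density of a union of periodic sequences is also the joint ordering cost in replenishment problems (Segev, 2023). That work approximates the optimum of a given instance, whereas we determine the extremal values.

**Unions of Arithmetic Progressions.** Ford (2008) proved that the integers with a divisor in $(N,2N]$ have density of order $(\log N)^{-0.086\ldots}(\log\log N)^{-3/2}$. A fixed timer that skips empty ticks therefore achieves rate $O(\epsilon^{-1}(\log\frac1\epsilon)^{-0.086})$. Gilboa and Pinchasi (2014) bound unions of progressions with distinct differences from below, which gives rate at least $\epsilon^{-1+o(1)}$. Theorem 2 closes this gap. The correct power of the logarithm is $1$, and the theorem also identifies the next term.

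Our proofs borrow four devices. Restricting to multiples with no small prime in the cofactor is due to Erdős (1935), and was used for real dilates by Koukoulopoulos et al. (2025). Revealing coordinates in random order follows Radhakrishnan (1997). Covering by random translates is standard (see Green and Ruzsa, 2019). Encoding a connected set by a small dominating subset comes from the container method of Sapozhenko (1987).

## 3 Proposed Method: Period Menus

### 3.1 Equilibria and Their Update Rate

Let client $i$ take time $\mathcal T_i$ per local step. Put $\rho=Q_{\max}/Q_{\min}=1+\epsilon>1$ and $s_i=Q_{\max}\mathcal T_i$, in a time unit such that all $s_i\ge1$. The available round lengths form the *window* $W_i=[s_i/\rho,s_i]$.

An *equilibrium* gives client $i$ a period $d_i\in W_i$ and a phase $\phi_i$. The client runs $\lfloor d_i/\mathcal T_i\rfloor$ steps per round, as in `FedCompass`, and reports at the times $\phi_i+d_i\mathbb Z$. Simultaneous reports form an arrival group and cause one global update. Group membership may change from round to round.

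The *update rate* $r$ is the long-run number of global updates per unit time. The mean staleness of client $i$ is then $rd_i-1$. Define
$$\mathrm{OPT}(s)=\inf_{\text{equilibria}}r,\qquad R(\rho)=\sup\{\mathrm{OPT}(s): m\ge1,\ \min_i s_i=1\}.$$

There are two baselines. `FedAsync` with $Q_{\max}$ steps has rate $\sum_i1/s_i$ for generic speeds. In the tier equilibrium, the fastest unassigned client $i$ repeatedly opens a tier of period $s_i$, and every unassigned client whose window contains $s_i$ joins it. Successive periods differ by a factor above $\rho$. The worst-case rate of tiers is thus $\sum_{k\ge0}\rho^{-k}=\rho/(\rho-1)$, approached by incommensurable periods with ratios just above $\rho$.

### 3.2 Scheduling from a Menu

For a finite set $D$ of positive reals, let $\delta(D)$ be the number of points of $\bigcup_{d\in D}d\mathbb Z$ per unit length, and let $h(D)=\sum_{d\in D}1/d$. Call $D$ a *menu* if every window contains an integer multiple of an element of $D$. Assigning these multiples as periods, with phase zero, gives rate at most $\delta(D)$.

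For example, take $Q_{\min}=60$ and $Q_{\max}=100$. Every window contains one of $1,\frac32,2,3,4,6,\dots$, so $\{1,\frac32\}$ is a menu for every population. The server updates only at times $1,\frac32,2,3$ modulo $3$. The rate is at most $4/3$, while tiers can approach $5/2$.

For narrow ranges, Algorithm 1 builds a menu from integers with about $e^u$ prime factors at the $u$-th scale below the top.

> **Algorithm 1: Random menu**
>
> **Input:** the windows, $N=\lceil2/\log_2\rho\rceil$, and a large integer $n\le N$. Put $L=\log\log n$.
>
> 1. Set $L_0=L-\log(10L)$ and $U=\lfloor L-4\log L\rfloor$. For integers $0\le u<U$, set $k_u=\lceil e^u\rceil$ and let $P_u$ be the primes with $L_0-u-1<\log\log p\le L_0-u$.
> 2. Let $E$ be the set of products of exactly $k_u$ distinct primes from each $P_u$. Put $E_\ell=E\cap[2^\ell,2^{\ell+1})$. Draw $\ell$ with probability $h(E_\ell)/h(E)$.
> 3. For each client, choose an interval $[k/N,(k+1)/N)\subset\log_2W_i$ with $k\in\mathbb Z$. Mark its image, an arc of $\mathbb R/\mathbb Z$.
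> 4. Repeat $K=\lceil LN/|E_\ell|\rceil$ times: draw $\xi$ uniformly from $[0,1)$, and add to the menu each number $2^{-\ell-1-\xi}g$, $g\in E_\ell$, whose $\log_2$ lies in a marked arc.
> 5. For each marked arc still missed, add a number in $[1/2,1)$ whose $\log_2$ lies in it.

## 4 Update Rate Analysis

The three theorems use the following assumptions.

**Assumption 1.** *Stable speeds.* The $\mathcal T_i$ are constant and known to the server. Communication and aggregation take negligible time.

**Assumption 2.** *Equilibrium.* Each client keeps one period from its window. Periods and phases are otherwise arbitrary real numbers.

Assumption 1 is the ideal case in which Z. Li et al. describe their equilibrium. Allowing clients to idle until $\lambda$ times their longest round only replaces $\rho$ by $\lambda\rho$ and rescales time.

**Theorem 1 (wide ranges).** *Let $\rho>\sqrt2$, and let $a/b$ be a fraction of least denominator in $[2/\rho,\rho]$. Then*
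$$R(\rho)=1+\frac{b-1}{a}.$$

**Theorem 2 (narrow ranges).** *There are absolute constants $c,C>0$ such that, for all sufficiently small $\epsilon$ and $L=\log\log(1/\epsilon)$,*
$$cL^{-5/2}\,\frac{e^{2\sqrt L}}{\epsilon\log(1/\epsilon)}\ \le\ R(1+\epsilon)\ \le\ CL^{5}\,\frac{e^{2\sqrt L}}{\epsilon\log(1/\epsilon)}.$$

**Theorem 3 (threshold).** *Fix $t>0$. Let $m\to\infty$ and $\epsilon=m^{-1}\exp(-t(\log\log m)^2)$.*

*(i) If $t<1/2$, every population of $m$ clients has*
$$\mathrm{OPT}(s)\le m(\log m)^{-\frac32(\frac12-t)^2+o(1)}.$$

*(ii) If $t>1/2$ and the $s_i$ are independent and uniform on $[1,2]$, then $\mathrm{OPT}(s)\big/\sum_i s_i^{-1}\to1$ in probability.*

**Corollary 1 (staleness).** *Let $\mu\ge2$, and let $\epsilon$ and $L$ be as in Theorem 2. Among populations with $\max_i\mathcal T_i/\min_i\mathcal T_i\le\mu$, the worst case of the least achievable largest mean staleness is $\mu\,e^{2\sqrt L}L^{O(1)}/(\epsilon\log(1/\epsilon))$.*

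The proofs are in Appendices A–E. We add three remarks.

**Effect of the Step Range.** Theorem 1 gives $R=1,\frac43,\frac{11}7,\frac{28}{17}$ on $[2,\infty)$, $[\frac32,2)$, $[\frac{10}7,\frac32)$, $[\frac{17}{12},\frac{10}7)$ respectively. The steps accumulate at $\rho=\sqrt2$, at height $1+1/\sqrt2$. In the random model of Theorem 3 we have $m\epsilon\to0$, so almost every client is alone in its tier. Tiers then save nothing asymptotically, while for $t<1/2$ a menu removes almost all updates.

**Origin of the Constants.** This remark is heuristic and is not used in the proofs. A report at time $kd$ meets another period when primes of $k$ are exchanged for primes of $d$. Among $n$ periods, a prime with $\log p=e^{-u}\log n$ can be offered about $e^u$ exchanges. For random $k$, these depths $u$ resemble a unit Poisson process on $[0,L]$, where $L=\log\log n$. About a fraction $e^{-L}$ of exchanges give a period of the right size, so a report is alone when its depths sum to less than $L$. This has probability $e^{-L}\sum_jL^j/(j!)^2\approx e^{-L+2\sqrt L}$, as in Theorem 2. The typical sum is $L^2/2$, as in Theorem 3.

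**Beyond Equilibrium.** We do not determine the optimum when round lengths vary over time. Appendix F shows that the worst-case rate is then at least of order $\epsilon^{-1/2}$. It is $\epsilon^{-1+o(1)}$ if the arithmetic Kakeya conjecture holds.

## 5 Comparison with Tiers

Table 1 evaluates the nontrivial ranges in the ablation study of Z. Li et al. The entries are calculated worst-case rates. No training experiments were run, and we make no claim about model accuracy.

**Table 1.** Worst-case number of global updates per $Q_{\max}$ steps of the fastest client.

| $Q_{\min}/Q_{\max}$ | 0.05 | 0.1 | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|---|
| Tiers | 1.05 | 1.11 | 1.25 | 1.67 | 2.5 | 5 |
| Best equilibrium | 1 | 1 | 1 | 1 | 4/3 | at most 32/15 |

The last entry uses the menu $\{1,\frac54,\frac32,\frac{15}8\}$, whose elements successively contribute $1,\frac35,\frac4{15},\frac4{15}$. Small menus like these are the practical part of the results. The guarantees for Algorithm 1 take effect only at sizes far beyond any deployment.

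## 6 Conclusion

A factor of two between $Q_{\min}$ and $Q_{\max}$ lets any population share the update times of its fastest client, and no smaller factor does. For narrow ranges, coincidences between unequal periods improve on tiers by $\log(1/\epsilon)\exp(-(2+o(1))\sqrt{\log\log(1/\epsilon)})$ in the worst case, and this is optimal. Exact values for $\rho\le\sqrt2$ and optimal time-varying schedules remain open.

## Appendix A: Notation and Lemmas

Throughout, $p$ is a prime, $v_p$ is its valuation, and $\Omega$ counts prime factors with multiplicity. We write $f\ll g$ for $f=O(g)$. The parameter $n$ is large, and
$$L=\log\log n,\qquad y=n^3,\qquad V=\prod_{p\le y}(1-1/p).$$
We use Mertens' estimates: $V\asymp e^{-L}$, $\sum_{p\le x}(\log p)/p=\log x+O(1)$, and $\sum_{p\le x}1/p=\log\log x+\text{const}+O(1/\log x)$.

An integer is *$y$-smooth* if all its prime factors are at most $y$. The *depth* of $p\le y$ is $u(p)=\log(\log y/\log p)\ge0$. For $y$-smooth $a$, put $u(a)=\sum_pv_p(a)u(p)$. For any set $\Lambda$ of primes at most $y$, summing $e^{T-u(a)}$ gives
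$$\#\{a:\ \Omega(a)\le J,\ u(a)\le T,\ \text{all primes of $a$ lie in }\Lambda\}\le e^T\Big(1+\sum_{p\in\Lambda}\frac{\log p}{\log y}\Big)^J.\tag{1}$$

Progressions with incommensurable periods share at most one point. Densities therefore add over commensurability classes, and each class can be rescaled to consist of integers. We call this *reducing to integers*.

**Lemma 1** (Rogers; see Halberstam and Roth, 1966). *An equilibrium with set of periods $D$ has rate at least $\delta(D)$.*

*Proof.* Reduce to integers. Replace each phase by its integer part. The new union is the image of the old one under the floor map, so its density is no larger.

Work modulo the least common multiple of the periods. This group is a product of cyclic $p$-groups, and each progression is a product of cosets. Fix $p$ and replace each coset in that coordinate by its subgroup. These subgroups are nested. On each fibre in that coordinate, the union therefore now has the size of the largest coset previously present. Repeating for every $p$ makes all phases zero without increasing the density. ∎

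**Lemma 2.** *Let $|D|\le n$. Let $\mathcal X$ be a finite set of numbers of the form $da$, with $d\in D$ and $a$ a $y$-smooth positive integer. Then $\delta(D)\ge(1-1/n)\,V\,h(\mathcal X)$.*

*Proof.* Reduce to integers. For each pair in $D$ whose valuations differ at some prime above $y$, choose one such prime. Let $\mathcal P$ consist of these at most $n^2$ primes and all primes up to $y$.

Distinct elements of $\mathcal X$ differ in valuation at a prime of $\mathcal P$. Hence the sets $\{xk: k\text{ coprime to }\mathcal P\}$, $x\in\mathcal X$, are disjoint subsets of $\bigcup_d d\mathbb Z$. Their densities are at least $(1-n^{-3})^{n^2}V/x\ge(1-1/n)V/x$. ∎

The next lemma limits the exchanges of primes available in an arbitrary set of periods. It needs no bound on their numerators or denominators.

**Lemma 3.** *Let $Y$ be a finite set of positive rationals, and let $J\ge1$. There are sets of primes $\Lambda(x)$ and $F(x)$, for $x\in Y$, with*
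$$\sum_{p\in\Lambda(x)}\log p\le4J\log|Y|,\qquad\sum_{p\in F(x)}p^{-1/2}\le2J\log|Y|,$$
*and with the following property. If the valuations of $x,x'\in Y$ differ at no more than $J$ primes, then each of those primes lies in $\Lambda(x)\cup F(x')$.*

*Proof.* Put the primes whose valuation is nonconstant on $Y$ in uniformly random order. Among the elements that agree with $x$ at all primes before $p$, let $q_p(x)$ be the fraction that also agree at $p$. The product of the $q_p(x)$ telescopes to $1/|Y|$. So the nonnegative numbers $I_p(x)=\mathbb E\log(1/q_p(x))$ sum to $\log|Y|$. Define
$$\Lambda(x)=\Big\{p:I_p(x)\ge\frac{\log p}{4J}\Big\},\qquad F(x)=\Big\{p:I_p(x)\ge\frac{p^{-1/2}}{2J}\Big\}.$$
The two bounds follow.

Suppose $x$ and $x'$ differ at $p$ and at no more than $J$ primes in all. With probability at least $1/J$, the prime $p$ comes first among these, and then $q_p(x)+q_p(x')\le1$. So one of the events $q_p(x)\le p^{-1/2}$ and $q_p(x')\le1-p^{-1/2}$ has probability at least $1/(2J)$. The first case gives $p\in\Lambda(x)$, and the second gives $p\in F(x')$. ∎

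## Appendix B: Proof of Theorem 1

For $\rho\ge2$, every window contains some $2^k$ with $k\ge0$, so $\{1\}$ is a menu. The client with $s_i=1$ forces rate at least $1$. Hence $R(\rho)=1$.

Now let $\sqrt2<\rho<2$, so $b\ge2$. Write $\operatorname{den}(x)$ for the reduced denominator of $x$, taken to be infinite if $x$ is irrational. Then
$$\delta(\{1,x\})=1+\frac{1-1/\operatorname{den}(x)}{x}.\tag{2}$$
Consecutive terms of $1,\frac ab,2,\frac{2a}b,4,\dots$ have ratio at most $\rho$. Thus $\{1,a/b\}$ is a menu, and (2) gives the upper bound.

For the lower bound, let $a^-/b^-<a/b<a^+/b^+$ be the Stern–Brocot parents of $a/b$. They satisfy $a=a^-+a^+$, $b=b^-+b^+$ and $a^+b^--a^-b^+=1$. Their denominators are below $b$, so they lie outside $[2/\rho,\rho]$. Choose $\rho'\in(\rho,2)$ with $a^-/b^-<2/\rho'$ and $\rho'<a^+/b^+$. We have
$$\frac{b-1}a\le\frac ba-\frac1{aa^+}=\frac{b^+}{a^+}<\frac1{\sqrt2}<\frac{b^-}{a^-}.\tag{3}$$

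Take one client for each value $s=(\rho'/\rho)^k\le4$, $k\ge0$, and consider any equilibrium. For each $d\in[1/\rho,2]$, some client has $s\in(\rho d,\rho'd]$. That client's period lies in $(d,\rho'd]$.

Let $d_1\le1$ be the fastest client's period. There is then a period $xd_1$ with $1<x\le\rho'$. By Lemma 1, the rate is at least $\delta(\{1,x\})$.

*Case 1: $x\ge2/\rho'$.* Then $x$ lies strictly between the parents. If $x$ is irrational, (2) gives $\delta(\{1,x\})-1>b^+/a^+$. Otherwise, in lowest terms,
$$x=\frac{a+ia^-+ja^+}{b+ib^-+jb^+}$$
for integers $i,j\ge0$. By (2), $\delta(\{1,x\})-1$ is then a weighted mediant of $(b-1)/a$, $b^-/a^-$ and $b^+/a^+$. In both cases (3) gives the required bound.

*Case 2: $x<2/\rho'$.* There is a further period $wd_1$ with $x<w\le\rho'x<2$. It suffices to prove $\delta(\{1,x,w\})\ge12/7$, by (3) and because $12/7>1+1/\sqrt2$.

Since $1<x<\sqrt2$, either $x=4/3$ or $\operatorname{den}(x)\ge4$. So (2) gives $\delta(\{1,x\})\ge3/2$. Put $b_1=\operatorname{den}(w)\ge2$ and $b_2=\operatorname{den}(w/x)\ge2$. The point $kw$ is new when neither $b_1$ nor $b_2$ divides $k$. Thus $w$ adds at least $(1-1/b_1)(1-1/b_2)/w$. This exceeds the required $3/14$ unless one denominator is $2$ and the other is at most $6$. The remaining possibilities are these:

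- If both denominators are even, $w$ adds $1/(2w)>1/4$.
- If $b_1=2$ and $b_2\in\{3,5\}$, then $w=3/2$ and it adds at least $2/9$.
- If $(b_1,b_2)=(5,2)$, then $w\le9/5$ and it adds at least $2/9$.
- If $(b_1,b_2)=(3,2)$, then $w=3x/2=5/3$. So $x=10/9$, and already $\delta(\{1,x\})=9/5$.

Each suffices, since $2/9>3/14$. ∎

## Appendix C: Upper Bounds in Theorems 2 and 3

We use the notation of Algorithm 1. Every $g\in E$ satisfies
$$\log g\le\sum_uk_ue^{L_0-u}\le2Le^{L_0}=\tfrac15\log n.$$
In particular, at most $e^L$ of the sets $E_\ell$ are nonempty. All primes used exceed $e^{L^2}$, and $k_u\le e^L$. Hence $\sum_{p\in P_u}1/p=1+O(L^{-2})$, and this remains true after deleting any $k_u$ primes. It follows that $E$ is nonempty.

Let $X$ be uniform modulo the product of all these primes. Let $Z_\ell$ count the elements of $E_\ell$ dividing $X$, and let $Z=\sum_\ell Z_\ell$. For $0<\sigma\le1$ and $0<\theta\le1/2$, put
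$$\Psi=\frac{1-e^{-\theta L}}\theta,\qquad\Phi=\exp\big(\theta L+\theta\log(1/\sigma)-L+\Psi\big)\ge e^{-L}.$$

**Lemma 4.** $\sum_\ell\mathbb E\min(1,\sigma Z_\ell)\ll L^4\,\sigma\,\Phi\,h(E)$.

*Proof.* The left side is at most
$$\mathbb E\min(e^L,\sigma Z)\overset{(a)}\le\sigma(e^L/\sigma)^\theta\,\mathbb EZ^{1-\theta}\overset{(b)}=\sigma(e^L/\sigma)^\theta\sum_{g\in E}\frac1g\,\mathbb E\big[Z^{-\theta}\,\big|\,g\text{ divides }X\big].$$
Step (a) bounds a minimum by a weighted geometric mean. Step (b) expands one factor of $Z$.

Given that $g$ divides $X$, let $J_u$ count the other primes of $P_u$ dividing $X$. The $J_u$ are independent, and
$$Z=\prod_u\binom{k_u+J_u}{J_u}\ge\prod_u\frac{k_u^{J_u}}{J_u!}.$$
With the product and sum over $p\in P_u$ not dividing $g$,
$$\Pr(J_u=j)\le\prod_p\Big(1-\frac1p\Big)\frac1{j!}\Big(\sum_p\frac1{p-1}\Big)^j.$$
So the factor for block $u$ in the conditional expectation is at most
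$$e^{-1+O(L^{-2})}\sum_{j\ge0}\frac{x_u^j}{(j!)^{1-\theta}},\qquad x_u=(1+O(L^{-2}))e^{-\theta u}\le2.$$
Convexity in $\theta$ gives $(j!)^\theta\le1+2\theta(\sqrt{j!}-1)$. The series is therefore at most $e^{x_u}+O(\theta x_u)\le e^{x_u(1+O(\theta))}$.

Finally, $\sum_{u<U}e^{-\theta u}\le1+\Psi$ and $\Psi\le\min(L,1/\theta)$. The product over $u$ is thus at most $e^{-U+\Psi+O(1)}\ll L^4e^{-L+\Psi}$. ∎

**Proposition 1.** *If at most $\sigma N$ arcs are marked, Algorithm 1 returns a menu $D$ with $\mathbb E\,\delta(D)\ll L^5\sigma N\Phi$.*

*Proof.* All entries lie in $(1/4,1)$, and every marked arc is hit. So each window contains $2^kd$ for some $d\in D$ and $k\in\mathbb Z$. Since $N$ is large, $\rho\le2$. Then $2^kd\ge1/2$ and $d<1$ force $k\ge0$, so $D$ is a menu.

Fix $\ell$. In one repetition of step 4, each $g$ is kept with probability at most $\sigma$. Given $X$, some kept $g$ therefore divides $X$ with probability at most $\min(1,\sigma Z_\ell)$. After rescaling, the repetition contributes expected density at most $2^{\ell+2}\,\mathbb E\min(1,\sigma Z_\ell)$. Also
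$$K2^{\ell+2}\le8LN2^\ell/|E_\ell|\le8LN/h(E_\ell).$$
Averaging over $\ell$ and applying Lemma 4, step 4 contributes $O(L^5\sigma N\Phi)$.

The points $\log_2g$, $g\in E_\ell$, are at least $2^{-\ell-1}\ge n^{-1/5}/2>1/N$ apart on $\mathbb R/\mathbb Z$. One repetition thus hits a given marked arc with probability exactly $|E_\ell|/N$. All $K$ miss it with probability at most $e^{-L}$. So step 5 contributes at most $2\sigma Ne^{-L}\le2\sigma N\Phi$ in expectation. ∎

*Upper bound in Theorem 2.* Take $n=N\asymp1/\epsilon$, $\sigma=1$ and $\theta=L^{-1/2}$. Then $\Phi\le e^{-L+2\sqrt L}$, and $\log\log N=\log\log(1/\epsilon)+o(1)$. ∎

*Proof of Theorem 3(i).* Take $n=m$ and $\sigma=m/N$, so that $\log(1/\sigma)=tL^2+O(1)$. Take $\theta=x/L$ with $x=3(\frac12-t)$. Since $(1-e^{-x})/x\le1-x/2+x^2/6$,
$$\log\Phi\le L\big(tx-x/2+x^2/6\big)+O(1)=-\tfrac32\big(\tfrac12-t\big)^2L+O(1).$$
Proposition 1 gives the claim. ∎

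## Appendix D: Lower Bound in Theorem 2

**Proposition 2.** *If $D$ is a set of at most $n$ positive reals with $\max D\le2\min D$, then*
$$\delta(D)\gg L^{-5/2}\,e^{-L+2\sqrt L}\,h(D).$$

Lemma 4, with $\sigma=1$ and $\theta=L^{-1/2}$, shows that some $E_\ell$ attains this bound up to a power of $L$.

*Proof.* Reduce to integers. We will find many distinct products $da$ and apply Lemma 2. Put
$$j=\lfloor\sqrt L-\log L\rfloor,\qquad H=\lceil\sqrt L\log L\rceil,\qquad z=\exp(e^{L-H}).$$

*Multipliers.* For $1\le k\le H$, let $B_k$ be the primes with $k-1\le u(p)<k$. They all exceed $z$, and $\sum_{p\in B_k}1/p=1+O(e^{-L/2})$.

Let $\mathcal U$ be the set of tuples in $\{1,\dots,H\}^j$ with sum at most $j^2$. Removing the tuples with an entry above $H$ from all positive tuples with that sum bound gives
$$|\mathcal U|\ge\binom{j^2}j-j\binom{j^2-H}j\ge(1-je^{-H/j})\binom{j^2}j\gg\frac{j^{2j}}{j!}.$$
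A *multiplier* is a product $a=p_1\cdots p_j$ with $p_i\in B_{k_i}$ for some $(k_i)\in\mathcal U$. It satisfies $u(a)\le j^2$.

Apply Lemma 3 with $Y=D$ and $J=2j$. Let $\mathcal B(d)$ be the set of $y$-smooth integers $b'$ with $\Omega(b')\le j$, $u(b')\le j^2$ and all primes in $\Lambda(d)$. By (1), $|\mathcal B(d)|\le e^{j^2}(1+3j)^j$. Call a multiplier $a$ *good for $d$* if:

1. no prime of $F(d)$ divides $a$; and
2. no divisor $b>1$ of $a$ has $b/b'\in[1/2,2]$ for any $b'\in\mathcal B(d)$.

*Good products are distinct.* Suppose $da=d'a'$, where $a\ne a'$ are good for $d$ and $d'$ respectively. Cancel $\gcd(a,a')$ to get $db=d'b'$. Since $\Omega(a)=\Omega(a')$, we have $b>1$.

The valuations of $d$ and $d'$ differ exactly at the at most $2j$ primes dividing $bb'$. No prime of $b'$ lies in $F(d')$, so Lemma 3 puts all of them in $\Lambda(d)$. Thus $b'\in\mathcal B(d)$. But $b/b'=d'/d\in[1/2,2]$, contradicting condition 2.

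*Most multipliers are good.* Fix $d$ and $(k_i)\in\mathcal U$. Draw the $p_i\in B_{k_i}$ independently, with probabilities proportional to $1/p$. Condition 1 fails with probability
$$\ll j\sum_{p\in F(d),\,p>z}\frac1p\le4j^2z^{-1/2}\log n=o(1).$$
For condition 2, fix $b'$ and the nonempty set of indices whose primes form $b$. Given all but one of these primes, the last must lie in an interval $[x,4x]$. By Mertens' estimate, this has probability $O(1/\log z)$. Condition 2 therefore fails with probability
$$\ll2^j(1+3j)^je^{j^2+H-L}\le\exp\Big(\big(\tfrac12-2+1+o(1)\big)\sqrt L\log L\Big)=o(1).$$

*Counting.* Each multiplier arises from at most $j!$ ordered tuples of primes. By Stirling's formula, uniformly in $d$,
$$\sum_{a\text{ good for }d}\frac1a\gg\frac{|\mathcal U|}{j!}\gg\frac{j^{2j}}{(j!)^2}\gg\frac{e^{2j}}j\gg L^{-5/2}e^{2\sqrt L}.$$
Lemma 2, applied to the good products, completes the proof. ∎

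*Lower bound in Theorem 2.* Take $n=\lfloor\log2/(2\log\rho)\rfloor\asymp1/\epsilon$ clients with $s_i=\rho^{2i-2}$. Their windows are disjoint and lie in $[1/\rho,2/\rho]$. Every equilibrium thus has $n$ distinct periods within a factor of two, with $h(D)\ge n/2$. Apply Lemma 1 and Proposition 2. ∎

*Proof of Corollary 1.* Scale time so that $\min_i s_i=1$. Every mean staleness is at most $r\mu$, which gives the upper bound. For the lower bound, add a client with $s=\mu$ to the preceding population. Its mean staleness is at least $r\mu/\rho-1$. ∎

## Appendix E: Proof of Theorem 3(ii)

The scheduler chooses its periods after seeing the speeds. We show that any substantial saving forces one of a limited number of patterns of periods, and that random windows are unlikely to admit any of them.

Fix $\eta\in(0,1)$. Take $n=m$, $z=(\log m)^{10}$ and $\beta=(\log m)^{-2}$. The weights $\nu(a)=V/a$ form a probability distribution on $y$-smooth integers. The valuations are independent under $\nu$, and the multiples of any $b$ have mass at most $1/b$.

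Let $\mathcal A$ be the set of $y$-smooth $a$ whose $z$-smooth part is at most $z^{\sqrt L}$ and which satisfy
$$a\le y^L,\qquad\Omega(a)\le2L,\qquad u(a)\le L^2/2+L^{7/4}.$$
Then $\nu(\mathcal A)=1-o(1)$. Indeed, the logarithms of $a$ and of its $z$-smooth part have means $O(\log y)$ and $O(\log z)$, so Markov's inequality handles the two size conditions. Chebyshev's inequality handles the other two. The variable $\Omega(a)$ has mean $L+O(1)$ and variance $O(L)$. The variable $u(a)$ has mean $\sum_{p\le y}u(p)/(p-1)=L^2/2+O(L)$ and variance $O(L^3)$.

For a positive real $x$ and a finite set $S$, define the *coverage*
$$c(x,S)=\nu\{a\in\mathcal A:xa\in S\mathcal A\},$$
where $S\mathcal A$ is the product set.

**Lemma 5.** *There is $B=e^{(1/2+o(1))L^2}$ such that, for every nonempty $S\subset\mathbb Q\cap[1/3,3]$ with $|S|\le m$, the set*
$$C(S)=\{x\in[1/3,3]:c(x,S)\ge\beta\eta/2\}$$
*has at most $36B|S|/(\beta\eta)$ elements.*

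*Proof.* The set $Y=S\cup C(S)$ lies in $S\mathcal A/\mathcal A$, so $\log|Y|\le3L\log y$. Apply Lemma 3 with $J=4L$. For $x\in C(S)$, discard those $a$ divisible by a prime of $F(x)$ above $z$. Their mass is at most $24L^2z^{-1/2}\log y\le\beta\eta/4$. Mass at least $\beta\eta/4$ of $c(x,S)$ remains.

Fix $d\in S$ and $a'\in\mathcal A$. We count the remaining pairs $(x,a)$ with $xa=da'$. The valuations of $d$ and $x$ differ at no more than $4L$ primes. By Lemma 3, every prime of $a$ above $z$ either divides $a'$ or lies in $\Lambda(d)$. These available primes have $\sum\log p\le49L^2\log y$. Since $a$ determines $x$, (1) bounds the number of pairs by
$$B:=z^{\sqrt L}\,e^{L^2/2+L^{7/4}}(1+49L^2)^{2L}.$$
Each pair has $\nu(a)=\nu(a')x/d\le9\nu(a')$. Summing over $d$ and $a'$ gives $\frac{\beta\eta}4|C(S)|\le9B|S|$. ∎

*Step 1: remove simple ratios.* For any $x>0$,
$$\Pr\big(s_i\in[x/\rho,x\rho]\big)\le4\epsilon.\tag{4}$$
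Discard client $i$ if $s_i/s_{i'}\in(b/b')[1/\rho,\rho]$ for some $i'\ne i$ and positive integers $b,b'\le z$. This has probability at most $4\epsilon mz^2=o(1)$. With high probability, only $o(m)$ clients are discarded.

In any equilibrium, the retained clients have distinct periods, forming a set $D\subset[1/\rho,2]$. No ratio of two of these periods is a fraction with both terms at most $z$.

*Step 2: cores have few shapes.* Call a nonempty $G\subset D$ a *core* if $c(d,G\setminus\{d\})\ge\eta$ for every $d\in G$. Join two numbers by an edge when their ratio lies in $\mathcal A/\mathcal A$. A connected component of a core is a core. So let $G$ be a connected core of size $k$.

For $d\in G$, assign each $a$ counted by $c(d,G\setminus\{d\})$ to one $d'\in G\setminus\{d\}$ with $da\in d'\mathcal A$. Let $w(d,d')$ be the mass assigned to $d'$. If $d'/d=b/b'$ in lowest terms, every such $a$ is divisible by $b$. Step 1 and $b\ge b'/3$ give $b>z/3$. Hence $w(d,d')\le3/z$, and so $k\ge\eta z/3$.

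Sample each element of $G$ independently with probability $\beta$ to form $S$. For each $d$, Chernoff's bound gives
$$\Pr\Big(\sum_{d'\in S}w(d,d')<\beta\eta/2\Big)\le e^{-\beta\eta z/24}=o(1/m).$$
Also $\Pr(|S|>2\beta k)\le1/2$. So there is a set $S$ of size at most $2\beta k$ that dominates $G$ and has $c(d,S)\ge\beta\eta/2$ for every $d\in G$.

While a dominating set in a connected graph is disconnected, two of its components can be joined by adding at most two vertices. Thus $S$ extends to a connected $S'\subset G$ with $|S'|\le6\beta k$. Divide $G$ by an element of $S'$, and call the result its *shape*. After this rescaling, $1\in S'$ and $G\subset C(S')$. Lemma 5 gives $|C(S')|\le216Bk/\eta$.

The set $S'$ is the range of a walk from $1$ with $\lfloor12\beta k\rfloor$ multiplicative steps in $\mathcal A/\mathcal A$. It therefore has at most $y^{24L\beta k}\le2^k$ possibilities. Given $S'$, there are at most $(216eB/\eta)^k$ choices of $G$. All shapes of size $k$ thus lie in a family of at most $(432eB/\eta)^k$ sets, and this family does not depend on the speeds.

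*Step 3: no core occurs.* If a shape $G$ occurs in some equilibrium, there are distinct clients $(i_g)_{g\in G}$ with $s_{i_g}/(g\,s_{i_1})\in[1/\rho,\rho]$ for all $g$. By (4), this has probability at most $m^k(4\epsilon)^{k-1}$. The probability that any equilibrium has a core is therefore at most
$$\frac1{4\epsilon}\sum_{k\ge\eta z/3}\big(1728e\,Bm\epsilon/\eta\big)^k=o(1).$$
Here we used $Bm\epsilon=e^{(1/2-t+o(1))L^2}\to0$ and $\log(1/\epsilon)=o(z)$.

*Step 4: count the updates.* If $D$ has no core, repeatedly remove an element whose coverage by the remaining ones is below $\eta$. The reverse order $d_1,d_2,\dots$ satisfies $c(d_i,\{d_1,\dots,d_{i-1}\})<\eta$. Count each element of $D\mathcal A$ at its first appearance to get
$$V\,h(D\mathcal A)=\sum_i\frac{\nu(\mathcal A)-c(d_i,\{d_1,\dots,d_{i-1}\})}{d_i}\ge(1-\eta-o(1))\,h(D).$$
Each period is at most its client's $s_i$, and only $o(m)$ clients were discarded. By Lemmas 1 and 2, with high probability every equilibrium has rate at least $(1-\eta-o(1))\sum_i1/s_i$. The choice $d_i=s_i$ has rate at most $\sum_i1/s_i$. Since $\eta$ was arbitrary, the theorem follows. ∎

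## Appendix F: Time-Varying Round Lengths

Let $F'_k(N)$ be the least size of an integer set containing $k$-term progressions with $N$ distinct differences. Green and Ruzsa (2019, Section 2) show that the arithmetic Kakeya conjecture is equivalent to
$$\lim_{k\to\infty}\lim_{N\to\infty}\frac{\log F'_k(N)}{\log N}=1.$$
Trivially, $F'_2(N)\gg\sqrt N$. The claims in Section 4 follow from these facts, the tier upper bound, and the next proposition.

**Proposition 3.** *Let $\epsilon\le1$ and $N=\lfloor1/\epsilon\rfloor$. Take clients $s_i=i/N$ for $N\le i<2N$, and allow each round of client $i$ any length in $W_i$. For every $k\ge2$, every schedule has lower limiting rate $r\gg F'_k(N)/k^2$.*

*Proof.* There are arbitrarily late intervals of length $2k$ containing at most $4kr$ updates. In such an interval, client $i$ has consecutive reports $t_0<\dots<t_{k-1}$. Each gap is within $2/N$ of $i/N$, so
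$$\big|Nt_l-(\lfloor Nt_0\rfloor+li)\big|\le2k\qquad(0\le l<k).$$
Consider the integers within $2k$ of $N$ times an update time in this interval. They contain a $k$-term progression of difference $i$ for every client $i$. Hence $F'_k(N)\le(4k+1)\,4kr$. ∎
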